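# How Many Outliers Can a Bandwidth Selector Tolerate in Nonparametric Generalized Regression?

Claude

*Autonomous unpublished manuscript*

A local $M$-estimator with a fixed bandwidth is unaffected by outliers outside its window. This is no longer true when the bandwidth is chosen from the data. We determine how many arbitrary outliers a selector of one global bandwidth can tolerate. Here tolerance means that the bandwidth chosen from the contaminated sample still gives the uncontaminated fit the optimal rate of mean square error on every Hölder class of order at most $\beta\le 2$. The setting is Poisson or Gamma regression on a periodic grid of $n$ points in dimension $d$, with a smooth bounded deviance loss. For $\beta>d/2$, we show that $k$ outliers can be tolerated if and only if $k=O(n^{\kappa})$, for an explicit $\kappa>1/2$. For $\beta=2$ and $d=1$, the exponent is $\kappa=(13-\sqrt5)/20$. The threshold follows from matching bounds on the price paid on clean data for resistance to any given number of outliers. A Lepski rule with a Huber-type discrepancy attains it. For $\beta>d/2$, robust leave-one-out cross-validation does not, since it fails with order $\sqrt n$ outliers.

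**Key words and phrases:** adaptive estimation; bandwidth selection; breakdown; local $M$-estimators; nonparametric generalized regression

**Running Title:** Outlier tolerance of bandwidth selectors

## 1 Introduction

Bianco, Boente and Sombielle [1] estimate a Poisson or Gamma regression function by minimizing locally a bounded version of the deviance, of the type introduced in [2]. They regard the robustness of a smoother as a local property, because an outlier acts only on the windows that contain it. They also propose a resistant cross-validation rule, and observe that outliers may make the bandwidth itself break down.

These two points are in tension. A data-driven global bandwidth depends on the whole sample, so outliers in one region can spoil the fit in all the others. A selector cannot disregard every unusual local feature either, since some features belong to the curve and call for less smoothing. We ask how many outliers the best selector can tolerate while still adapting to the smoothness of the curve.

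Earlier work treats neighbouring questions. Leung [11] studied the asymptotic optimality of robust cross-validation for independent, identically distributed symmetric errors, and several robust criteria are compared by simulation in [14]. Chichignoud and Lederer [4] combine $M$-estimation with Lepski's method for pointwise estimation. Breakdown at a fixed bandwidth is analysed in [8], and rates for the whole curve under contamination are given in [6], [12] and [16]. The closest guarantee we know for selection under $k$ arbitrary outliers is the median-of-means oracle inequality of Kwon, Lecué and Lerasle [9], for random designs and square loss. Its remainder is of order $k/n$, which preserves the rate $n^{-4/5}$ only for $k=O(n^{1/5})$.

We give the exact answer for a periodic regular design and a smooth bounded loss. For adaptation up to smoothness two, the largest tolerable order is

$$n^{(13-\sqrt5)/20}\approx n^{0.538},\qquad n^{(2\sqrt6-1)/6}\approx n^{0.650},\qquad n^{\sqrt{6/7}-3/14}\approx n^{0.712}$$

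in dimensions one, two and three. The lower bound uses the fact that a contaminated smooth curve can look like a clean rough one. Liu and Gao [13] used this idea to rule out joint adaptation to smoothness and contamination in pointwise density estimation. The upper bound modifies the pairwise comparisons of Lepski [10].

Section 2 defines the estimators and the notion of tolerance. Section 3 contains the new selector, the lower bound and the critical number of outliers. Cross-validation is examined in Section 4. All proofs are in the Appendix.

## 2 The estimators

### 2.1 General definitions

Let $n=N^d$, and let $x_i=i/N$, $i\in(\mathbb Z/N\mathbb Z)^d$, be the regular grid on the torus $(\mathbb R/\mathbb Z)^d$. As in [11], periodicity removes boundary effects. The responses $Y_i\sim F(\cdot,g(x_i))$ are independent. Here $F(\cdot,t)$ is either the Poisson law with mean $t$, or the Gamma law with mean $t$ and known shape $\nu$. Its density with respect to the counting or Lebesgue measure $\mu$ is $f(y,t)$.

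Put $D(y,t)=\ln f(y,y)-\ln f(y,t)$. In the two models this equals $y\ln(y/t)-y+t$ and $\nu\{y/t-\ln(y/t)-1\}$, respectively. The loss of [1] is

$$\rho(y,t)=\phi(D(y,t))+G(t),\qquad G'(t)=\int\phi'(D(y,t))\,\partial_tf(y,t)\,d\mu(y).$$

The following conditions are assumed throughout.

**A1.** $\phi\in C^3[0,\infty)$, $\phi(0)=0$, $\phi(\infty)=1$ and $\phi'>0$. The functions $(1+u)^j\phi^{(j)}(u)$ are bounded for $j=1,2,3$.

**W1.** $K(u)=\prod_{l=1}^dK_0(u_l)$, where $K_0$ is even, continuous, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero elsewhere.

**W2.** Bandwidths belong to the set $\mathcal B_n$ of those $h$ for which $Nh$ is an integer, $nh^d\ge(\log n)^2$ and $h\le1/\log n$.

For example, $\phi(u)=1-e^{-au}$ with $a>0$ and the Epanechnikov kernel satisfy **A1** and **W1**.

Define the weights and the largest weight by

$$w_h(j)=\frac{K(j/(Nh))}{\sum_{l}K(l/(Nh))},\qquad v_h=w_h(0)\asymp\frac1{nh^d}.$$

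Note that $v_h$ is nonincreasing in $h$. The estimator $\widehat g_h(x_i)$ is a minimizer of

$$\sum_jw_h(j)\,\rho(Y_{i+j},t)$$

over $t\in[0,\infty]$, where $\rho(y,\cdot)$ is extended by continuity (see Lemma 5.1).

Fix a compact interval $J\subset(0,\infty)$ with nonempty interior. For $0<\alpha\le1$, the class $\Sigma(\alpha,L)$ consists of the $J$-valued functions on the torus with $|g(x)-g(x')|\le L|x-x'|^\alpha$. For $1<\alpha\le2$, the condition is instead $|\nabla g(x)-\nabla g(x')|\le L|x-x'|^{\alpha-1}$. The usual optimal bandwidth and rate [15] are

$$h_\alpha=n^{-1/(2\alpha+d)},\qquad r_\alpha=h_\alpha^{2\alpha}=\frac1{nh_\alpha^d}.$$

### 2.2 Tolerance of a selector

A selector is a measurable map $\widehat h$ from samples to $\mathcal B_n$. Let $\mathcal N_k(Y)$ be the set of samples obtained from $Y$ by replacing at most $k$ responses with arbitrary points of the sample space. Both the positions and the values may depend on $Y$. With $\widehat g_h$ computed from the uncontaminated sample $Y$, set

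$$\mathrm{MSE}(h)=\frac1n\sum_i\{\widehat g_h(x_i)-g(x_i)\}^2,\qquad \mathrm{MSE}_k(\widehat h)=\sup_{Y'\in\mathcal N_k(Y)}\mathrm{MSE}(\widehat h(Y')).$$

This isolates the damage done through the bandwidth. In particular, $\mathrm{MSE}_k(\widehat h)$ bounds the contribution to the error of the contaminated fit from all windows that contain no outlier.

We say that $\widehat h$ *attains the rate $R_n$ on $\Sigma$ under $k$ outliers* if, for some constant $C$,

$$\inf_{g\in\Sigma}\mathbb P_g\{\mathrm{MSE}_k(\widehat h)\le CR_n\}\to1 .$$

Fix $0<\beta\le2$. A sequence $k=k_n$ is *tolerable* if a single selector attains $r_\alpha$ on $\Sigma(\alpha,L)$ under $k$ outliers, for all $0<\alpha\le\beta$ and all $L>0$.

## 3 The optimal tolerance

Let $1\le k\le n$ and $\varepsilon=k/n$. The quantity governing the problem is

$$\Pi_n(\alpha)=\min\Big\{h_\beta^{2\alpha},\ \ \varepsilon\,h_\beta^{\alpha},\ \ \varepsilon^{(2\alpha+d)/(\alpha+d)}\Big\}.\tag{1}$$

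### 3.1 A resistant selector

Put $Z_i=Y_i/(1+Y_i)$, and let $P_h$ be the linear smoother $(P_hZ)_i=\sum_jw_h(j)Z_{i+j}$. Let $\mathcal D_n$ be the set of $h\in\mathcal B_n$ such that $h\le h_\beta$ and $Nh$ is a power of two. For $h\le h'$ in $\mathcal D_n$, define

$$T(h,h')=\frac1n\sum_iH_h\big((P_hZ-P_{h'}Z)_i\big),\qquad H_h(u)=\min\Big\{u^2,\ \frac{v_h}{\varepsilon}|u|\Big\}.$$

The proposed bandwidth is

$$\widetilde h=\max\{h'\in\mathcal D_n:\ T(h,h')\le6v_h\ \text{ for all }h\in\mathcal D_n,\ h\le h'\}.\tag{2}$$

The smallest element of $\mathcal D_n$ always qualifies. The rule does not use $\alpha$, $L$, $J$, $\phi$ or $\nu$.

**Theorem 3.1.** *Assume **A1**, **W1** and **W2**. Let $0<\alpha\le\beta\le2$ and $L>0$.*

*(i) The selector $\widetilde h$ attains the rate $r_\alpha+\Pi_n(\alpha)$ on $\Sigma(\alpha,L)$ under $k$ outliers.*

*(ii) There are $c,C>0$ such that, with probability tending to one uniformly on $\Sigma(\alpha,L)$, every $Y'\in\mathcal N_k(Y)$ has the following properties. First, $\widetilde h(Y')\ge ch_\alpha$. Second, if $kr_\alpha\le c$, the fits computed from $Y'$ and from $Y$ with bandwidth $\widetilde h(Y')$ differ at each $x_i$ by at most $Cr_\alpha k_i$, where $k_i$ is the number of outliers in the window at $x_i$.*

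Since $\Pi_n(\beta)\le r_\beta$, the smoothest class is estimated at its optimal rate for every $k$. The price of resistance falls on the rougher classes.

### 3.2 The price of resistance

The next result shows that this price cannot be reduced, even on samples with no outliers.

**Theorem 3.2.** *Assume **A1**, **W1** and **W2**. Let $0<\alpha\le\beta\le2$ and $L,C_1>0$, and let $g_0$ be a constant in the interior of $J$. There are $c>0$ and curves $g_n\in\Sigma(\alpha,L)$ such that, for every selector $\widehat h$,*

$$\mathbb P_{g_0}\{\mathrm{MSE}_k(\widehat h)\le C_1r_\beta\}\ \le\ \mathbb P_{g_n}\{\mathrm{MSE}_0(\widehat h)\ge c\,(r_\alpha+\Pi_n(\alpha))\}+o(1).$$

Thus, among selectors that attain $r_\beta$ on $\Sigma(\beta,L)$ under $k$ outliers, the best clean-data rate on $\Sigma(\alpha,L)$ is exactly $r_\alpha+\Pi_n(\alpha)$. The rule (2) achieves it for all $\alpha\le\beta$ at once.

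**Remark 3.1.** Theorem 3.2 also holds for the actual error of the contaminated fit far from the outliers. Let $\mathcal S_1$ and $\mathcal S_2$ be the slabs in which the first coordinate lies in $[0,1/4]$ and in $[1/2,3/4]$. On the left-hand side one may allow outliers only in $\mathcal S_1$, and measure the error of the contaminated fit only on $\mathcal S_2$.

**Remark 3.2.** The three terms in (1) can be read as follows. A wave of period $\ell$ and height $\ell^\alpha$, occupying volume $V$, can be imitated by about $nV\ell^\alpha$ replacements. Smoothing it away costs $V\ell^{2\alpha}$. The terms correspond to a wave that fills the torus, one that fills part of it, and a single oscillation. For $\alpha=1$, the third term also appears in the minimax lower bound of [16] for the whole contaminated fit.

### 3.3 The critical number of outliers

Let $\sigma=d/(2\beta+d)$ and define

$$\kappa=\begin{cases}(1+\sigma)/2 & \text{if } \beta\le d/2,\\[2pt] \sqrt{2\sigma}-\sigma/2 & \text{if } d/2<\beta\le7d/4,\\[2pt] \big(3-2\sigma-\sqrt{1-4\sigma}\big)/4 & \text{if } \beta>7d/4.\end{cases}$$

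**Theorem 3.3.** *Assume **A1**, **W1** and **W2**, and let $0<\beta\le2$.*

*(i) If $\beta>d/2$, then $k_n$ is tolerable if and only if $k_n=O(n^\kappa)$.*

*(ii) If $\beta\le d/2$, then $k_n$ is tolerable if and only if $k_n=O(n^{\kappa+\delta})$ for every $\delta>0$.*

*In both cases $\kappa>1/2$, and the rule (2) with $k=k_n$ tolerates any tolerable sequence.*

For $\beta=2$ this gives the three orders in the Introduction, and $\kappa=(d+2)/(d+4)$ for $d\ge4$.

**Remark 3.3.** Take $d=1$ and $\beta=2$. With $k=\lfloor n^\kappa\rfloor$, the rule (2) needs no knowledge of the actual number of outliers, as long as it is at most $k$. Under this contamination, Theorem 3.1(ii) shows that the fit of a Lipschitz curve moves uniformly by $o(1)$, even next to the outliers. The class that determines $\kappa$ has the intermediate smoothness $\alpha=(3+\sqrt5)/4$.

**Remark 3.4.** The lower bound concerns one global bandwidth, and does not apply to locally varying bandwidths. We also do not claim that the fit keeps the clean rate inside windows that contain outliers.

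## 4 Resistant cross-validation

Let $\widehat g_h^{-i}$ be the fit at $x_i$ computed without $Y_i$. The selector of [1, Section 5.2], taken over $\mathcal B_n$, is

$$\widehat h_{\rm CV}\in\operatorname*{argmin}_{h\in\mathcal B_n}\ \sum_i\rho(Y_i,\widehat g_h^{-i}).$$

Although its loss is bounded, it falls short of the optimal tolerance by a power of $n$ when $\beta>d/2$.

**Proposition 4.1.** *Assume **A1**, **W1** and **W2**, and let $g\in\Sigma(\alpha,L)$ with $d/2\le\alpha\le2$. There are constants $y_0,c,C$ and a nonrandom cube of at most $C\sqrt n$ design points in $\mathcal S_1$ with the following property. If the responses in the cube are replaced by $y_0$, then, with probability tending to one, $n\widehat h_{\rm CV}^d\le C\sqrt n$ and the contaminated fit has mean square error at least $cn^{-1/2}$ on $\mathcal S_2$.*

For $\beta>d/2$ we have $r_\beta=o(n^{-1/2})$, so the optimal rate is lost far from the outliers. The reason is that equal neighbouring outliers predict one another, and the criterion rewards a bandwidth small enough to fit them. The cross-validation experiment in [1] contaminates Gamma samples with zeros. In that model $\rho(0,t)$ does not depend on $t$, so the experiment does not probe this effect.

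## 5 Appendix

The letters $c,C$ denote positive constants that do not depend on $n$, $h$, $k$, $i$, or the curve within a given class. All statements are for large $n$. We write $m=nh^d$, $g_i=g(x_i)$ and $\|u\|^2=n^{-1}\sum_iu_i^2$. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

We use the following consequence of Burkholder's inequality [3] and Minkowski's inequality. For martingale differences $X_j$ and $p\ge2$,

$$\Big\|\sum_jX_j\Big\|_p\le C_p\Big(\sum_j\|X_j\|_p^2\Big)^{1/2}.\tag{3}$$

### 5.1 Auxiliary results

Put $\Psi=\partial_t\rho$ and $\Gamma(s,t)=\mathbb E_s\rho(Y,t)$, where $Y\sim F(\cdot,s)$ under $\mathbb E_s$. The proof of part (iii) below is the usual argument for Bregman scores; see [5] and [7].

**Lemma 5.1.** *(i) The function $G$ extends continuously to $[0,\infty]$. It can be normalized so that $0\le G\le1-\lambda$ for some $\lambda>0$.*

*(ii) The first three $t$-derivatives of $\rho$ are bounded, uniformly in $y$, on compact subsets of $(0,\infty)$. The function $\Gamma$ is $C^3$ on $(0,\infty)^2$ and continuous on $(0,\infty)\times[0,\infty]$.*

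*(iii) $\Gamma(s,t)>\Gamma(s,s)$ for all $t\in[0,\infty]$ with $t\neq s$. Moreover, $A(s)=\partial_t^2\Gamma(s,s)>0$ and $\operatorname{Var}_s\Psi(Y,s)>0$.*

PROOF. Let $\widetilde\phi(u)=\int_0^\infty e^{-a}\phi'(u+a)\,da$. This function is continuous, lies in $(0,1)$ and vanishes at infinity, so its supremum is less than one. It satisfies $\widetilde\phi-\widetilde\phi'=\phi'$. Since $\partial_tD=-\partial_tf/f$, differentiation shows that we may take

$$G(t)=\mathbb E_t\widetilde\phi(D(Y,t)).$$

In the Gamma model, the law of $D(Y,t)$ under $\mathbb E_t$ does not depend on $t$. In the Poisson model, it converges to a point mass at zero as $t\to0$, and to the law of $\chi_1^2/2$ as $t\to\infty$. This proves (i).

For $t$ in a compact set, $|\partial_t^jD|\le C(1+y)\le C(1+D)$ for $j=1,2,3$. Thus (ii) follows from **A1**, the chain rule and dominated convergence.

For (iii), let $q(a,b)=e^{-a}\phi(b)+e^{-b}\widetilde\phi(b)$. Since $f(y,t)=f(y,y)e^{-D(y,t)}$, for $0<t<\infty$ we have

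$$\Gamma(s,t)=\int q\big(D(y,s),D(y,t)\big)f(y,y)\,d\mu(y).$$

Now $\partial_bq=(e^{-a}-e^{-b})\phi'(b)$, so $q(a,\cdot)$ has its unique minimum at $b=a$. For $t\ne s$, the difference $D(y,s)-D(y,t)$ is a nonconstant affine function of $y$. This gives the strict inequality. For $t\in\{0,\infty\}$ it follows from Fatou's lemma, because $D(y,t)=\infty$ for $y>0$.

Finally, differentiating the identity $\partial_t\Gamma(s,s)=0$ gives

$$A(s)=-\mathbb E_s[\Psi(Y,s)\,\partial_s\ln f(Y,s)]=\mathbb E_s[\phi'(D(Y,s))(\partial_s\ln f(Y,s))^2]>0.$$

The middle expression would vanish if $\Psi(Y,s)$ were degenerate. □

We next consider a single window. Let $s\in J$, and let $w_j\in[0,C_0/m]$ be weights with sum one, at most $2^dm$ of which are positive. Suppose the responses are independent, and that each is either nonrandom or has law $F(\cdot,s_j)$ with $s_j\in J$. Put $d_j=1$ in the first case and $d_j=|s_j-s|$ in the second. Write

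$$\gamma_n(t)=\sum_jw_j\rho(Y_j,t),\qquad \bar\gamma(t)=\mathbb E\gamma_n(t).$$

We call the window *admissible* if $\sum_jw_jd_j\le\eta_0$.

**Lemma 5.2.** *For suitable constants $\eta_0,\eta_1>0$, every admissible window has the following properties.*

*(i) The function $\bar\gamma$ has a unique minimizer $\bar t$, and $|\bar t-s|\le C\sum_jw_jd_j$.*

*(ii) There is an event $E$, determined by the responses in the window, with $\mathbb P(E^c)\le Ce^{-cm}$, on which $\gamma_n$ has a unique minimizer $\widehat t$. On $E$, replacing any $q\le\eta_1m$ responses moves the minimizer by at most $Cq/m$.*

*(iii) Set $\widehat t=\bar t$ on $E^c$, and put $\xi=-\gamma_n'(\bar t)/\bar\gamma''(\bar t)$. Then $\xi=\sum_jw_j\zeta_j(Y_j)$ with uniformly bounded centred terms $\zeta_j(Y_j)$. For every $p\ge2$,*

$$\|\xi\|_p\le C_pm^{-1/2},\qquad \|\widehat t-\bar t-\xi\|_p\le C_p/m,\qquad \mathbb E\xi^2\ge c/m.$$

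PROOF. By Lemma 5.1 and compactness, there are $r,c_0>0$, independent of $s\in J$, such that with $U=[s-r,s+r]\subset(0,\infty)$ the function $\gamma=\Gamma(s,\cdot)$ satisfies

$$\gamma''\ge a\ \text{ on }U,\qquad \gamma\ge\gamma(s)+a\ \text{ outside the interior of }U,\tag{4}$$

with $a=4c_0$. The total variation distance between $F(\cdot,s_j)$ and $F(\cdot,s)$ is at most $C|s_j-s|$. Hence, for small $\eta_0$, the function $\bar\gamma$ satisfies (4) with $a=3c_0$. Also $|\bar\gamma'(s)|\le C\sum_jw_jd_j$, and (i) follows.

Let $E$ be the event that $\gamma_n$ satisfies (4) with $a=2c_0$. The function $\gamma_n''$ is Lipschitz on $U$. Moreover,

$$\phi(D(y,t))=\phi(D(y,t\wedge y))+\phi(D(y,t\vee y))$$

is a sum of two continuous monotone functions of $t$ with values in $[0,1]$. It therefore suffices to control deviations at a bounded number of values of $t$. Since $\sum_jw_j^2\le C_0/m$, Hoeffding's inequality gives $\mathbb P(E^c)\le Ce^{-cm}$.

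Replacing $q$ responses changes $\gamma_n$ everywhere, and its first two derivatives on $U$, by at most $Cq/m$. For small $\eta_1$, (4) then still holds with $a=c_0$. Strong convexity on $U$ gives (ii).

The representation of $\xi$ follows from $\bar\gamma'(\bar t)=0$. On $E$, strong convexity gives $|\widehat t-\bar t|\le C|\xi|$. A Taylor expansion of $\gamma_n'(\widehat t\,)=0$ then yields

$$|\widehat t-\bar t-\xi|\le C\xi^2+C|\xi|\,|\gamma_n''(\bar t)-\bar\gamma''(\bar t)|.$$

The two upper bounds in (iii) follow from (3) and the bound on $\mathbb P(E^c)$.

Indices of total weight at least $1/2$ have $d_j\le2\eta_0$. For these, $\operatorname{Var}\Psi(Y_j,\bar t)\ge c$ by continuity, provided $\eta_0$ is small. Their squared weights sum to at least $1/(2^{d+2}m)$, which proves the lower bound. □

For $g\in\Sigma(\alpha,L)$ and $h\in\mathcal B_n$, all uncontaminated windows are admissible with $s=g_i$, with or without the central observation. Because $m\ge(\log n)^2$, the events $E$ hold for all $i$ and $h$ simultaneously, with probability tending to one. We write $t_i$, $\bar t_i$, $\xi_i$ for the quantities of Lemma 5.2 at $x_i$, and put $b_i=\bar t_i-g_i$.

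**Lemma 5.3.** *Let $h\in\mathcal B_n$, and let $I$ be a set of at least $n/5$ indices. Responses outside $I$ may have been replaced by nonrandom values, provided the window at every $i\in I$ is admissible. Let $S$ be either of the sums*

$$\sum_{i\in I}\{\widehat g_h(x_i)-g_i\}^2,\qquad \sum_{i\in I}\{\rho(Y_i,\widehat g_h^{-i})-\rho(Y_i,g_i)\}.$$

*Put $Q=n/m+\sum_{i\in I}b_i^2$, with $b_i$ computed for the corresponding weights. Then, with probability at least $1-Cn^{-2}$,*

$$cQ-Cn^{1/10}\le S\le CQ+Cn^{1/10}.$$

PROOF. We may replace the fits by the variables $t_i$ of Lemma 5.2(iii). That lemma gives $\mathbb E(t_i-g_i)^2\asymp b_i^2+1/m$. In the second sum, $t_i$ is independent of $Y_i$ and lies in $U$. The $i$th term therefore has mean

$$\mathbb E\{\Gamma(g_i,t_i)-\Gamma(g_i,g_i)\}\asymp\mathbb E(t_i-g_i)^2.$$

Thus $\mathbb ES\asymp Q$ in both cases.

Split each axis into arcs containing between $Nh$ and $2Nh$ grid points, with the number of arcs divisible by three. This produces at most $n/m$ boxes in $3^d$ classes, and boxes of one class involve disjoint sets of responses. Let $S_B$ be the sum over the indices of $I$ in a box $B$. We claim that

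$$\|S_B-\mathbb ES_B\|_p\le C_p\Big(1+\sum_{i\in B\cap I}b_i^2\Big)^{1/2}.\tag{5}$$

For the first sum, $(t_i-g_i)^2-b_i^2$ has $L^p$ norm at most $C_p(|b_i|m^{-1/2}+m^{-1})$. Summing and applying the Cauchy–Schwarz inequality gives (5).

For the second sum, let $\mu_i=\mathbb E\Psi(Y_i,\bar t_i)=O(|b_i|)$ and $\Psi_i=\Psi(Y_i,\bar t_i)-\mu_i$. The $i$th term equals

$$\{\rho(Y_i,\bar t_i)-\rho(Y_i,g_i)\}+\mu_i\xi_i+\Psi_i\xi_i+R_i,\qquad \|R_i\|_p\le C_p/m.$$

The terms in braces are independent and bounded by $C|b_i|$, so (3) controls their centred sum. The terms $\mu_i\xi_i$ and $R_i$ are handled as in the first case. It remains to bound

$$\sum_{i\in B\cap I}\Psi_i\xi_i=\sum_{i\in B\cap I}\ \sum_{j\ne i}w_{ij}\Psi_i\,\zeta_{ij}(Y_j),$$

where $w_{ij}\le C/m$ is the weight of $Y_j$ in the window at $x_i$. Order the $O(m)$ indices involved, and split the sum into the parts $j<i$ and $j>i$. Each part is a martingale in the larger index. Conditionally on the response with that index, each increment is a sum of $O(m)$ independent centred terms bounded by $C/m$. By (3), the increment has norm $O(m^{-1/2})$, and by (3) again the whole sum has norm $O(1)$. This proves (5).

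Applying (3) within each class gives $\|S-\mathbb ES\|_p\le C_pQ^{1/2}$. By Markov's inequality with $p=40$, we have $|S-\mathbb ES|\le n^{1/20}Q^{1/2}$ with probability at least $1-Cn^{-2}$. The result follows because $n^{1/20}Q^{1/2}\le aQ+n^{1/10}/a$ for every $a>0$. □

Since $\mathcal B_n$ has at most $n$ elements, Lemma 5.3 holds for all bandwidths simultaneously, with probability tending to one.

Let $\theta(t)=\mathbb E_t\{Y/(1+Y)\}$. This function is smooth, and

$$\theta'(t)=\frac{\operatorname{Cov}_t(Y/(1+Y),\,Y)}{\operatorname{Var}_t(Y)}>0.$$

Put $z=\theta\circ g$, so that $z_i=z(x_i)=\mathbb EZ_i$. Extend $P_h$ to functions on the torus by $P_hz(x)=\sum_jw_h(j)z(x+j/N)$. For $g\in\Sigma(\alpha,L)$, the function $z$ has a bounded Hölder constant of order $\alpha$. By symmetry of the weights,

$$\sup_x|P_hz(x)-z(x)|\le Ch^\alpha.\tag{6}$$

The next lemma controls the bias of the nonlinear fit by that of a linear smoother.

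**Lemma 5.4.** *Let $g\in\Sigma(\alpha,L)$, and suppose there is no contamination.*

*(i) We have*

$$\Big|b_i-\sum_jw_h(j)(g_{i+j}-g_i)\Big|\le C\sum_jw_h(j)(g_{i+j}-g_i)^2.$$

*The same holds for the leave-one-out weights. In both cases $|b_i|\le Ch^\alpha$.*

*(ii) For the full weights, $\|b\|\le C\|P_hz-z\|$.*

PROOF. Since $\partial_t\Gamma(s,s)=0$ for all $s$, we have $\partial_s\partial_t\Gamma(s,s)=-A(s)$. Expand the equation $\sum_jw_h(j)\,\partial_t\Gamma(g_{i+j},\bar t_i)=0$ at $(g_i,g_i)$. By Lemma 5.2(i) and Jensen's inequality, $b_i^2\le C\sum_jw_h(j)(g_{i+j}-g_i)^2$. This gives the first bound in (i). The bound $Ch^\alpha$ then follows from symmetry of the weights.

For (ii), substitute $g=\theta^{-1}\circ z$ in (i) to obtain

$$|b_i|\le C|(P_hz-z)_i|+C\sum_jw_h(j)(z_{i+j}-z_i)^2.\tag{7}$$

Fix $j$ with $w_h(j)>0$. Put $u_i=z_{i+j}-z_i$ and $u^-_i=u_{i-j}$. Summing by parts and using $0\le z\le1$,

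$$\sum_iu_i^4=\sum_iz_i\{(u^-_i)^3-u_i^3\}\le\frac32\sum_i|u_i-u_i^-|\{u_i^2+(u_i^-)^2\}.$$

The Cauchy–Schwarz inequality gives $\|u^2\|\le3\|u-u^-\|$, where $u^2$ is the coordinatewise square.

The map $z\mapsto u-u^-$ is a second difference. At a frequency $\omega\in[-\pi,\pi]^d$, its Fourier multiplier has modulus

$$2\{1-\cos(j\cdot\omega)\}\le C\min\{1,(Nh)^2|\omega|^2\}.$$

Let $R=\lfloor Nh/2\rfloor\ge1$. Since $w_h(l)\ge c/m$ for $|l|_\infty\le R$, the multiplier of $z\mapsto z-P_hz$ satisfies

$$\sum_lw_h(l)\{1-\cos(l\cdot\omega)\}\ge c\Big\{1-\prod_{a=1}^d\frac{\sin((R+\frac12)\omega_a)}{(2R+1)\sin(\omega_a/2)}\Big\}\ge c\min\{1,(Nh)^2|\omega|^2\}.$$

The last step holds because each factor has modulus at most $1-c\min\{1,R^2\omega_a^2\}$. Parseval's identity gives $\|u-u^-\|\le C\|P_hz-z\|$. Taking norms in (7) proves (ii). □

### 5.2 Proofs of the results in Section 3

PROOF OF THEOREM 3.1. We proceed in four steps.

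*Step 1: the effect of outliers and of noise.* Let $T'$ be the statistic $T$ computed from $Y'\in\mathcal N_k(Y)$. The function $H_h$ has Lipschitz constant $2v_h/\varepsilon$, and $\sum_j|w_h(j)-w_{h'}(j)|\le2$. Since the transformed responses lie in $[0,1]$,

$$|T'(h,h')-T(h,h')|\le\frac{2v_h}{\varepsilon}\cdot\frac{2k}{n}=4v_h.\tag{8}$$

For $h\le h'$ in $\mathcal D_n$, put $e=(P_h-P_{h'})(Z-z)$. Then $\mathbb Ee_i^2\le(v_h+v_{h'})/4\le v_h/2$, and $\mathbb Ee_i^4\le Cv_h^2$ by (3). The variables $e_i$ and $e_l$ are independent when $|x_i-x_l|_\infty\ge2h_\beta$. Hence $\operatorname{Var}\|e\|^2\le Ch_\beta^dv_h^2$.

There are $O((\log n)^2)$ pairs $(h,h')$. By Chebyshev's inequality, with probability tending to one,

$$\|e\|^2\le3v_h/4\quad\text{for all pairs}.\tag{9}$$

We work on this event, intersected with those of Lemmas 5.2 and 5.3 for the sample $Y$. The rest of the argument is deterministic, and so applies to every $Y'\in\mathcal N_k(Y)$.

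*Step 2: the bandwidth is not too small.* Let $h_*$ be the largest element of $\mathcal D_n$ not exceeding $c_1h_\alpha$. Then $h_*\asymp h_\alpha$. If $c_1\le 1$ is small enough, (6) gives, for $h\le h_*$,

$$\|(P_h-P_{h_*})z\|^2\le Cc_1^{2\alpha}r_\alpha\le v_h/4.$$

Together with (9) and $H_h(u)\le u^2$, this yields $T(h,h_*)\le2v_h$. By (8), $T'(h,h_*)\le6v_h$. Therefore

$$h':=\widetilde h(Y')\ge h_*.$$

Part (ii) of the theorem now follows from Lemma 5.2(ii), because $nh'^d\ge c/r_\alpha$.

*Step 3: the linear bias is not too large.* Write

$$v=v_{h_*}\asymp r_\alpha,\qquad \tau=v/\varepsilon,\qquad H=H_{h_*},\qquad \Delta=(P_{h_*}-P_{h'})z.$$

Let $a$ be the supremum of $|\Delta|$ over the torus. By (2) and (8), $T(h_*,h')\le10v$. Since $H(u+u')\le4H(u)+4H(u')$, (9) gives

$$\frac1n\sum_iH(\Delta_i)\le43v.\tag{10}$$

The identity $u^2=H(u)\max\{1,|u|/\tau\}$ then implies

$$\|\Delta\|^2\le43\max\{v,\ \varepsilon a\}.\tag{11}$$

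If $a\le2\tau$, this is at most $86v$.

Suppose instead that $a>2\tau$, and let $x^*$ be a point where $|\Delta|=a$. We have $|\Delta(x)-\Delta(x^*)|\le C|x-x^*|^\alpha$. For $\alpha>1$, this uses that the gradient vanishes at $x^*$. Thus $|\Delta|\ge a/2$ on a ball of radius $ca^{1/\alpha}$.

Unless $a\le CN^{-\alpha}$, this ball contains at least $cna^{d/\alpha}$ grid points. At each of them $H(\Delta_i)\ge\tau a/2$, so (10) gives $a^{1+d/\alpha}\le C\varepsilon$. Since $\varepsilon\ge1/n$, in either case

$$a\le C\varepsilon^{\alpha/(\alpha+d)}.$$

By (6) we also have $a\le Ch_\beta^\alpha$, and trivially $\|\Delta\|^2\le a^2$. Combining these bounds with (11) gives

$$\|\Delta\|^2\le C\{r_\alpha+\Pi_n(\alpha)\}.$$

*Step 4: the error of the fit.* By (6), $\|P_{h'}z-z\|\le\|\Delta\|+Ch_*^\alpha$. Lemmas 5.3 and 5.4(ii) now give

$$\mathrm{MSE}(h')\le C\Big\{\frac1{nh'^d}+\|P_{h'}z-z\|^2+n^{-9/10}\Big\}\le C\{r_\alpha+\Pi_n(\alpha)\},$$

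where we used $r_\alpha\ge n^{-4/5}$. This proves (i). □

PROOF OF THEOREM 3.2 AND REMARK 3.1. We first construct waves that a large bandwidth cannot follow.

Fix a smooth function $\chi$ with compact support in $(0,1)^d$ and $|\chi|\le1$. Choose it to change sign under the reflection $u_1\mapsto1-u_1$, and to equal one on some small cube. Let $\ell\to0$ be such that $N\ell$ is an integer tending to infinity, and let $1\le R\le\ell^{-d}/8$. Choose $R$ disjoint cubes of side $\ell$ in $\mathcal S_1$, with lower corners $a_1,\dots,a_R$ on the grid. Set

$$g_n(x)=g_0+\delta\sum_{l=1}^R\chi\Big(\frac{x-a_l}{\ell}\Big),\qquad \delta=c_3\ell^\alpha,\qquad V=R\ell^d.$$

For small $c_3$, we have $g_n\in\Sigma(\alpha,L)$.

Along a grid line parallel to the first axis, the values of $g_n-g_0$ sum to zero over each cube. Their sum over any arc is therefore at most $2N\ell\delta$ in absolute value. Since $K_0$ is unimodal, summation by parts gives $|P_h(g_n-g_0)|\le C\delta\ell/h$ on the grid. By Lemma 5.4(i),

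$$b_i=-\{g_n(x_i)-g_0\}+O(\delta\ell/h+\delta^2).$$

Hence there is a constant $M$ such that $\|b\|^2\ge c\delta^2V$ for all $h\ge M\ell$. By Lemma 5.3, with $\mathbb P_{g_n}$-probability tending to one,

$$\mathrm{MSE}(h)\ge\frac c{nh^d}+c\,\delta^2V\,\mathbb I_{\{h\ge M\ell\}}-Cn^{-9/10}\quad\text{for all }h\in\mathcal B_n.\tag{12}$$

*Case 1: $\Pi_n(\alpha)\le r_\alpha$.* Take $\ell\asymp h_\alpha$ and $R=\lfloor\ell^{-d}/8\rfloor$. Then (12) gives $\mathrm{MSE}(h)\ge cr_\alpha$ for every $h$. The probability on the right-hand side of the theorem tends to one.

*Case 2: $\Pi_n(\alpha)>r_\alpha$.* In this case $\varepsilon\ge r_\alpha^{(\alpha+d)/(2\alpha+d)}\ge n^{-1/2}$, so $k\to\infty$.

Apply Lemma 5.3 at $g_0$, with $I$ the set of design points in $\mathcal S_2$. With $\mathbb P_{g_0}$-probability tending to one, the mean square error on $\mathcal S_2$ is at least $c/(nh^d)-Cn^{-9/10}$ for every $h$. On this event, for some $c_4>0$, an error at most $C_1r_\beta$, either on $\mathcal S_2$ or on the whole grid, forces

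$$h\ge c_4h_\beta.\tag{13}$$

Put $c_2=\min\{1/8,\ c_4/M\}$. Let $\ell$ be the largest multiple of $1/N$ not exceeding $c_2\min\{h_\beta,\varepsilon^{1/(\alpha+d)}\}$, and take

$$R=\Big\lfloor\tfrac18\,\ell^{-d}\min\{1,\varepsilon\ell^{-\alpha}\}\Big\rfloor.$$

Then $N\ell\to\infty$ and $R\ge1$. Moreover,

$$\delta V\le c_3\varepsilon,\qquad \delta^2V\asymp\min\{\ell^{2\alpha},\ \varepsilon\ell^\alpha\}\asymp\Pi_n(\alpha).$$

Couple a sample $Y$ from $g_0$ with a sample $Y'$ from $g_n$, using a maximal coupling independently at each design point. The samples differ only in $\mathcal S_1$. The expected number of differences is at most $Cn\delta V$, which is at most $k/2$ for small $c_3$. By Chebyshev's inequality, $Y'\in\mathcal N_k(Y)$ with probability tending to one.

Outside an event of vanishing probability, the event on the left-hand side of the theorem therefore implies $\widehat h(Y')\ge c_4h_\beta\ge M\ell$, by (13). The same is true of the version in Remark 3.1, since windows centred in $\mathcal S_2$ do not meet $\mathcal S_1$.

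But $Y'$ is an uncontaminated sample from $g_n$. By (12), its fit with this bandwidth has mean square error at least $c\,\Pi_n(\alpha)$. □

PROOF OF THEOREM 3.3. By Theorems 3.1 and 3.2, a sequence $k_n$ is tolerable if and only if $\Pi_n(\alpha)=O(r_\alpha)$ for every $\alpha<\beta$. In that case (2) tolerates it.

For $\alpha<\beta$ we have $h_\beta^{2\alpha}/r_\alpha\to\infty$, so the first term in (1) plays no role. The condition becomes

$$\varepsilon=O\Big(\max\big\{r_\alpha h_\beta^{-\alpha},\ r_\alpha^{(\alpha+d)/(2\alpha+d)}\big\}\Big).$$

Put $u=1+2\alpha/d$, which ranges over $(1,1/\sigma)$. We obtain the requirement $k_n=O(n^{\max\{F_1(u),F_2(u)\}})$ for every such $u$, where

$$F_1(u)=\frac1u+\frac{\sigma(u-1)}2,\qquad F_2(u)=\frac12+\frac1{2u^2}.$$

The function $F_2$ is decreasing. The function $F_1$ is strictly convex, with minimum $\sqrt{2\sigma}-\sigma/2$ at $u_0=\sqrt{2/\sigma}$. Also

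$$F_2(u)-F_1(u)=\frac{u-1}2\Big(\frac{u-1}{u^2}-\sigma\Big),$$

so $F_2(u_0)\le F_1(u_0)$ exactly when $u_0\le3$, that is, when $\sigma\ge2/9$. There are three cases.

If $2/9\le\sigma<1/2$, then $u_0\in(1,1/\sigma)$. The minimum of $\max\{F_1,F_2\}$ is attained at $u_0$ and equals $\sqrt{2\sigma}-\sigma/2$.

If $\sigma<2/9$, let $u_1=(1+\sqrt{1-4\sigma})/(2\sigma)$, the larger root of $\sigma u^2=u-1$. Then $u_0<u_1<1/\sigma$ and $F_1(u_1)=F_2(u_1)$. To the left of $u_1$ the function $F_2$ is larger than this common value, and to the right $F_1$ is. The minimum is thus attained at $u_1$ and equals $(3-2\sigma-\sqrt{1-4\sigma})/4$.

If $\sigma\ge1/2$, then $F_1\ge F_2$, and $F_1$ is strictly decreasing on $(1,1/\sigma)$. The infimum is $(1+\sigma)/2$, and it is not attained.

These cases correspond to $d/2<\beta\le7d/4$, to $\beta>7d/4$ and to $\beta\le d/2$. In each of them $\kappa\ge F_2(1/\sigma)>1/2$. □

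### 5.3 Proof of the result in Section 4

PROOF OF PROPOSITION 4.1. With $\lambda$ as in Lemma 5.1, choose $y_0$ so large that $\phi(D(y_0,t))\ge1-\lambda/2$ for all $t\in J$. Let $h_1$ be the smallest multiple of $1/N$ exceeding $n^{-1/(2d)}$, so that $m_1=nh_1^d\asymp\sqrt n$. For a large fixed integer $B$, replace by $y_0$ the $k=B^dm_1$ responses in a grid cube of side $Bh_1$ inside $\mathcal S_1$.

For the resulting sample $Y'$, cross-validation minimizes

$$S(h)=\sum_i\{\rho(Y_i',\widehat g_h^{-i})-\rho(Y_i',g_i)\}.$$

The bounds below hold with probability tending to one.

First take $h=h_1$. If a window lies inside the cube, its fit minimizes $\rho(y_0,\cdot)$. The corresponding term is at most

$$\rho(y_0,y_0)-\rho(y_0,g_i)=G(y_0)-G(g_i)-\phi(D(y_0,g_i))\le-\lambda/2.$$

There are at least $(B-2)^dm_1$ such windows. At most $CB^{d-1}m_1$ other windows meet the cube, and each contributes at most $2$.

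By Lemmas 5.3 and 5.4(i), the remaining windows contribute at most

$$C\big(n/m_1+nh_1^{2\alpha}+n^{1/10}\big)\le Cm_1,$$

where we used $\alpha\ge d/2$. For large $B$, therefore, $S(h_1)\le-\lambda k/4$.

Now let $h\ge MBh_1$, with $M$ a large constant. The outliers have weight at most $CM^{-d}$ in every window, so all windows are admissible. By Lemma 5.3, the indices outside the cube contribute at least $-Cn^{1/10}$.

By Lemma 5.2, Markov's inequality and a union bound, $|\widehat g_h^{-i}-g_i|\le CM^{-d}+o(1)$, uniformly in $i$ and in such $h$. The indices inside the cube thus contribute at least $-k\{CM^{-d}+o(1)\}$. For large $M$, it follows that $S(h)>S(h_1)$ for all these bandwidths.

Hence $\widehat h_{\rm CV}<MBh_1$, which gives $n\widehat h_{\rm CV}^d\le C\sqrt n$. Windows centred in $\mathcal S_2$ contain no outliers, so Lemma 5.3 bounds the mean square error there from below by $cn^{-1/2}$. □
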